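# HOW MUCH CAN ADAPTIVE LABELING SAVE? DIMENSION LIMITS FOR COSTLY MODEL EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator who buys labels one at a time can steer each purchase by the earlier answers. We determine, up to logarithmic factors, the most that this can save over ordering all labels in a single batch. Let the verdict be a semialgebraic rule applied to $k$ additive statistics of a fixed cohort, and let the prior be a mixture of $J$ product distributions. Then any adaptive policy with error $\delta$ can be replaced by one batch with error $2\delta$ at $\widetilde O(Jk/\delta)$ times the cost. The factor is independent of the cohort size, the label costs and the label probabilities, and it is necessary even for fixed orders that stop adaptively. For selecting or ranking $K$ models under independent labels, at constant error, the answer is $\widetilde\Theta(K)$. The upper bounds come from a new inequality for decision trees on product spaces. If the effect of every group of labels on the verdict can be summarized in $s$ bits, then all labels that a policy reads with probability well below $1/s$ can be replaced by simulated ones. Neither monotonicity nor noise stability is assumed. Dimension also governs the worst case: for exact ranking of $K$ models the deterministic minimax gap is exactly $K-1$.

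## 1 INTRODUCTION

Several models have been run on an evaluation cohort, and a decision about them waits on human judgments. The decision may be a winner, a full ranking, or a release gate that combines several metrics. The evaluator can send one list to the annotators, or can run an active loop that chooses each item after seeing the last answer (Kossen et al., 2021; Zrnic & Candès, 2024). The loop is slower and harder to operate. How many labels can it save?

Anonymous (2027) answer this in one setting. For two models, a monotone rule and exact certification, deterministic reordering saves nothing in the worst case. They also show by examples that a prior, randomization or a non-monotone rule breaks the equality, and they leave noisy and batched judgments open. The examples place no upper limit on the saving. Practical active evaluation lies in this unresolved region, since it uses a prior, accepts a small error probability, and often compares many models.

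We bound the saving for general verdicts. The key object is a *summary*: a short message about one group of labels that, together with all the other labels, determines the verdict. For a leaderboard, the group's partial scores at a suitable precision are a summary. We show that summary size limits the value of adaptivity, however many rounds the policy uses. The matching batch is simple. Buy the labels that the policy reads frequently under the prior, invent the rest, and replay the policy on the result.

The intuition is that adaptivity pays by routing: early answers determine which of many rarely needed labels matters. A summary of those labels is written without seeing the early answers, so it must serve every route at once. A short summary therefore leaves room for few routes. The difficulty is that rarely read labels can themselves do the routing, over arbitrarily many rounds.

**Relation to classical results.** The inequalities of O'Donnell et al. (2005) and Schramm & Steif (2010) constrain algorithms that read *every* variable rarely, in terms of influences or low-degree Fourier weight. They do not bound the cost of a batch. Once the frequent variables are fixed, a rare variable can be read with conditional probability one, as in the address function. Our inequality allows an arbitrary frequent part, and replaces smoothness of the function by its one-way communication complexity.

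Our contributions are:

- **One batch simulates any policy.** Under a product prior, the overhead is nearly linear in the summary size (Theorem 1), and hence in the dimension of the verdict (Corollary 1). The result covers noisy judgments, and a comparable batch can be computed in polynomial time (Corollary 2).
- **Matching limits.** A prior with $J$ latent regimes multiplies the overhead by $J$ (Theorem 2). The resulting factor $Jk/\delta$ is tight up to logarithms in all three parameters jointly (Proposition 2).
- **The worst case.** For convex decisions in dimension $k$ the minimax gap is $O(k)$, even against randomized policies that may err. For exact deterministic ranking of $K$ models it is $K-1$ (Theorem 3).

## 2 PROBLEM SETUP AND SUMMARIES

**Verdicts.** Case $i\in[n]$ has an outcome $x_i$ in a finite set $\mathcal C_i$, and revealing it costs $c_i>0$. A verdict is any map $\lambda:\prod_i\mathcal C_i\to\mathcal Y$ into a finite set. It has *dimension $k$* if
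$$\lambda(x)=g\Big(\sum_i d_i(x_i)\Big),\qquad d_i:\mathcal C_i\to\mathbb R^k .$$
It has *complexity $M$* if the link $g$ is determined by the signs of at most $M$ polynomials, each of degree at most $M$.

For $K$ models with additive scores, the winner, the top-$j$ set and the full ranking have dimension $K-1$ and complexity $K^2$. Ties are broken by index. Ranking $K$ binary classifiers by F1 has dimension $K+1$. A case may also be a single model–item evaluation.

**Policies and cost.** A policy $\pi$ may be randomized. It reveals a set $Q$ of cases sequentially and outputs $\hat Y\in\mathcal Y$. Under a prior on $x$, write $q_i=\Pr(i\in Q)$. Its cost is $\operatorname{cost}(\pi)=\sum_ic_iq_i$ and its error is $\Pr(\hat Y\ne\lambda(x))$.

A *fixed order* follows a permutation chosen independently of $x$ and may stop adaptively. A *batch* reveals a set chosen independently of $x$. Our upper bounds are for batches, and our lower bounds hold for the larger class of fixed orders. Logarithms are natural, and $O(\cdot)$ hides only absolute constants. The notation $\widetilde O(\cdot)$ also hides powers of $\log(JkM/\delta)$.

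**Summaries.** A set $B\subseteq[n]$ has an *$(s,\rho)$-summary* if there is a map $\psi_B(x_B)$ with at most $e^s$ values such that some function of $(\psi_B(x_B),x_{B^c})$ equals $\lambda(x)$ with probability at least $1-\rho$. The next bound adapts the connection between one-way communication and VC dimension found by Kremer et al. (1999).

**Proposition 1 (Dimension bounds summary size).** *Under a product prior, if $\lambda$ has dimension $k$ and complexity $M$, then for every $\rho\in(0,1)$ every $B$ has an $(s,\rho)$-summary with $s=O(k\log(2kM/\rho))$.*

*Proof.* Any $\ell$ polynomials of degree at most $D$ on $\mathbb R^k$ realize at most $(50\ell D)^k$ sign vectors (Warren, 1968; Pollack & Roy, 1993). Draw independent copies $z_1,\dots,z_m$ of $x_{B^c}$ and put $F_t=\lambda(x_B,z_t)$. For fixed copies, the vector $(F_t)_{t\le m}$ is determined by the signs of $mM$ polynomials in $\sum_{i\in B}d_i(x_i)$. It therefore has at most $e^s$ values, where $s=k\log(50mM^2)$.

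By the chain rule for entropy, some $t$ satisfies $H(F_t\mid F_{<t},z_{\le t})\le s/m$. Guessing the most likely value errs with probability at most the entropy. Fix $z_{<t}$ so that this error is no larger than its average, and take $\psi_B=F_{<t}$. With $m=\lceil50(kM/\rho)^2\rceil$, the bound $\log y\le\sqrt y$ gives $s/m\le\rho$. □

## 3 BATCH ACQUISITION AND ITS BOUNDARY

Fix a product prior, discarding outcomes of probability zero. Fix a policy $\pi$ with error $\delta$ and a threshold $0<\eta\le e^{-2}$. Put
$$S=\{i:q_i>\eta\},\qquad L=[n]\setminus S,\qquad r=\lceil\log(1/\eta)\rceil\ge2 .$$
The *replay* of $\pi$ reveals $S$, draws an independent $x'_L$ from the prior, and runs $\pi$ on $(x_S,x'_L)$. Let $\delta'$ be its error. Until the end of the proof of Theorem 1, assume that every $B\subseteq L$ has an $(s,\eta^2)$-summary.

Let $f(x)\in\mathbb R^{\mathcal Y}$ be the unit vector of $\lambda(x)$, and let $h(x)$ be the probability vector of $\hat Y$ on world $x$. We write $|\cdot|$ for the Euclidean norm, $\langle F,G\rangle=\mathbb E[F\cdot G]$ and $\|F\|^2=\langle F,F\rangle$. The operator $E_A$ averages over $x_A$. With $u=f-E_Lf$,
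$$\delta'-\delta=\langle h,u\rangle,\qquad \|u\|^2=\Pr\big(\lambda(x)\ne\lambda(x_S,x'_L)\big).\tag{1}$$

**Scales.** For $p\in(0,1)$, let $R$ be a $p$-random subset of $L$, meaning that it contains each element independently with probability $p$. Let $z=x_{R^c}$. For $i\in R$ define
$$a_iF=E_{R\setminus\{i\}}F-E_RF .$$
For fixed $z$, this is a mean-zero function of $x_i$. Write $\mathbb I[\Phi]=\int_0^1\mathbb E[\Phi]\,\frac{dp}p$, where the expectation covers $x$ and all random sets at scale $p$.

We use the orthogonal Efron–Stein decomposition $F=\sum_{T\subseteq L}F_T$, where $F_T=\prod_{i\in T}(I-E_i)E_{L\setminus T}F$ (O'Donnell, 2014, Chapter 8). It gives $a_iF=\sum_{T\cap R=\{i\}}F_T$. For $|T|=t\ge1$ we have $\Pr(|T\cap R|=1)=tp(1-p)^{t-1}$, which integrates to one against $dp/p$. Hence
$$\langle F,G-E_LG\rangle=\mathbb I\Big[\sum_{i\in R}a_iF\cdot a_iG\Big].\tag{2}$$

The first lemma constrains the policy at each scale. It is a weighted form of the level-one inequalities of O'Donnell & Servedio (2007) and Schramm & Steif (2010).

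**Lemma 1 (A policy correlates only with what it reads).** *Fix $R$ and $z$. Let $b_i=a_ih$ and $q_i(z)=\Pr(i\in Q\mid z)$. Then, with $0/0=0$,*
$$|b_i|\le2q_i(z),\qquad \sum_{i\in R}\frac{E_i|b_i|^2}{q_i(z)}\le1 .$$

*Proof.* Condition on $z$. For a fixed random seed, the event $\{i\in Q\}$ does not depend on $x_i$, and off this event neither does the output. So $b_i$ is the centered version of the vector $\big(\Pr(i\in Q,\hat Y=y\mid x_i)\big)_{y}$. That vector is nonnegative with total mass $q_i(z)$, which proves the first claim.

Fix $y$. Put $v_i=b_{i,y}/q_i(z)$ and $\sigma_y=\sum_{i\in R}E_ib_{i,y}^2/q_i(z)$. Since each $v_i$ has mean zero,
$$\sigma_y=\mathbb E\Big[\mathbf 1\{\hat Y=y\}\sum_{i\in R\cap Q}v_i(x_i)\Big].$$
The inner sum is a martingale along the reveal sequence, with second moment $\sum_iq_i(z)E_iv_i^2=\sigma_y$. Cauchy–Schwarz gives $\sigma_y\le\Pr(\hat Y=y)$. Sum over $y$. □

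**Blocks.** Given $p$ and $R$, let $\kappa=(1/r-p)_+/(1-p)\le1/r$. Independently place each element of $L\setminus R$ in at most one of the sets $P_1,\dots,P_r$, choosing each with probability $\kappa$. Put $B_j=R\cup P_j$. All pairs $(R,B_j)$ have the same law, and we write $(R,B)$ for a generic one:

- If $p\le1/r$, then $B$ is a $(1/r)$-random subset of $L$, and $R$ is an $(rp)$-random subset of $B$. The law of $B$ does not depend on $p$.
- If $p>1/r$, then $B=R$. This range has $dp/p$-mass $\log r\le r-1$.

**A filter.** Let $f^B$ be the unit vector of the verdict decoded from $(\psi_B(x_B),x_{B^c})$, so that $\|f-f^B\|^2\le2\eta^2$. We isolate the part of $f^B$ at scale $p$ with a Littlewood–Paley type filter that acts only outside $B$.

Let $U_t$ be $e^{-t}$ times the averaging operator that resamples each coordinate of $L\setminus B$ independently with probability $1-e^{-t}$. With $\gamma=\eta^2$, define
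$$\Pi=U_{\gamma p}-U_{p/\gamma},\qquad \varphi=\Pi f^B,\qquad V=E_R|\varphi-E_R\varphi|^2 .$$
The operator $\Pi$ multiplies $F_T$ by
$$\beta=e^{-\gamma pN}-e^{-pN/\gamma}\in[0,1],\qquad N=1+|T\setminus B| .$$
Because $\Pi$ does not touch $x_B$, the function $\varphi$ still depends on $x_B$ only through $\psi_B$. Also $|\varphi|\le2$.

**Lemma 2 (The filter separates scales).**

*(a)* $\mathbb I\big[\sum_{i\in R}|a_i(f-\varphi)|^2\big]\le7r\eta^2$.

*(b)* $\mathbb I[V]\le5r(\|u\|+2\eta)^2$.

*Proof.* (a) Write $f-\varphi=(I-\Pi)f+\Pi(f-f^B)$. For the first term,
$$\sum_{i\in R}\|a_i(I-\Pi)f\|^2=\sum_{T:|T\cap R|=1}(1-\beta)^2\|f_T\|^2 .$$
Fix $T$ with $|T|=t\ge1$ and condition on $|T\cap R|=1$. Then $N-1\sim\mathrm{Bin}(t-1,1-\kappa)$. So $N\le t$, and $N$ stochastically dominates $N_0=1+\mathrm{Bin}(t-1,\frac12)$, which satisfies $\mathbb E[1/N_0]\le2/t$. Since $(1-\beta)^2\le1-\beta\le\gamma pt+e^{-pN/\gamma}$, the total weight that $\mathbb I$ gives to $\|f_T\|^2$ is at most
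$$\int_0^1\gamma t^2p(1-p)^{t-1}\,dp+t\,\mathbb E\int_0^\infty e^{-pN_0/\gamma}\,dp\le3\gamma .$$
The first term therefore contributes at most $3\eta^2$.

For the second term, $0\le\beta\le1$ lets us drop $\Pi$. On $p\le1/r$, condition on $B$ and apply (2) inside $B$ with parameter $rp$. This range contributes at most $\mathbb E\|f-f^B\|^2\le2\eta^2$. On $p>1/r$ the integrand is at most $2\eta^2$. The second term thus contributes at most $2r\eta^2$, and the total is at most $2(3\eta^2+2r\eta^2)\le7r\eta^2$.

(b) The function $\Pi E_Lf$ does not depend on $x_R$. So the mean of $V$ over $z$ is at most $\|\Pi(f^B-E_Lf)\|^2$, and $\|f^B-E_Lf\|\le\|u\|+2\eta$. On $p\le1/r$, condition on $B$ and use Frullani's integral on each Efron–Stein component:
$$\int_0^\infty\beta^2\,\frac{dp}p\le\int_0^\infty\beta\,\frac{dp}p=2\log(1/\gamma)\le4r .$$
On $p>1/r$, use $\beta\le1$ and the mass bound $\log r\le r$. □

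**Information shares.** For $i\in R$, let $w_i$ be the mutual information between $x_i$ and $\psi_B(x_B)$ when $x_{B\setminus R}$ is frozen at its realized value. A superscript $j$ on $w_i$, $\varphi$ or $V$ means that $B=B_j$. Put $w_i^*=\min_jw_i^j$.

**Lemma 3 (Information bounds correlation).** *For all $p,R,B,z$ and $i\in R$,*
$$E_i|b_i\cdot a_i\varphi|\le8q_i(z)w_i+2\sqrt{Vw_i\,E_i|b_i|^2}.$$

*Proof.* Given $z$, the centered function $\bar\varphi=\varphi-E_R\varphi$ depends only on $\psi=\psi_B(x_B)$, and $|\bar\varphi|\le4$. Let $\nu$ be the law of $\psi$ given $z$, and let $\nu_o$ be its law when also $x_i=o$. Put $D_o=\sum_\psi(\sqrt{\nu_o}-\sqrt\nu)^2$. Then $D_o\le\mathrm{KL}(\nu_o\|\nu)$, so $E_iD_{x_i}\le w_i$.

We have $a_i\varphi(o)=\sum_\psi(\nu_o-\nu)\bar\varphi$ and
$$\nu_o-\nu=(\sqrt{\nu_o}-\sqrt\nu)^2+2\sqrt\nu\,(\sqrt{\nu_o}-\sqrt\nu).$$
Since $V=\sum_\psi\nu|\bar\varphi|^2$, Cauchy–Schwarz gives $|a_i\varphi(o)|\le4D_o+2\sqrt{VD_o}$. Multiply by $|b_i(o)|$ and average over $o$. Use $|b_i|\le2q_i(z)$ on the first term and Cauchy–Schwarz on the second. □

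A policy could try to read case $i$ exactly when its share is large. The disjoint blocks defeat this, because $r$ independent shares would have to be large together.

**Lemma 4 (Rare reveals collect little information).**
$$W:=\mathbb I\Big[\sum_{i\in R}q_i(z)w_i^*\Big]\le e\,\eta rs .$$

*Proof.* We first show that $\mathbb I[\sum_{i\in R}w_i]\le rs$. If $p>1/r$, then $B=R$, and independence gives $\sum_{i\in R}I(x_i;\psi_R)\le H(\psi_R)\le s$. This range contributes at most $s\log r$.

For $p\le1/r$, fix $B$ and let $\Theta(t)=\mathbb E\,H(\psi_B\mid x_{B\setminus R})$, where $R$ is $t$-random in $B$. Differentiating coordinate by coordinate (the Margulis–Russo formula) gives
$$t\,\Theta'(t)=\mathbb E\sum_{i\in R}I(x_i;\psi_B\mid x_{B\setminus R}).$$
With $t=rp$, this range contributes $\Theta(1)-\Theta(0)=H(\psi_B)\le s$.

Now fix $p$, all the sets, and $i\in R$. The share $w_i^j$ depends only on $x_{P_j}$, so $w_i^1,\dots,w_i^r$ are independent. Also $q_i(z)\in[0,1]$ has mean $q_i\le\eta$. Hölder's inequality and the AM–GM inequality give
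$$\mathbb E[q_i(z)w_i^*]\le\mathbb E\Big[q_i(z)\prod_j(w_i^j)^{1/r}\Big]\le\eta^{1-1/r}\prod_j(\mathbb Ew_i^j)^{1/r}\le\frac{e\eta}r\sum_j\mathbb Ew_i^j .$$
Sum over $i$, average over the sets, and integrate. □

**Theorem 1 (One batch simulates any policy).** *Assume (i) the prior is a product; (ii) $\pi$ has error $\delta$; and (iii) $0<\eta\le e^{-2}$, and every set of cases with reveal probabilities at most $\eta$ has an $(s,\eta^2)$-summary. Put $\Lambda=\eta(s+1)\lceil\log(1/\eta)\rceil^3$. Then the batch $S=\{i:q_i>\eta\}$ satisfies:*

*(a)* $c(S)\le\operatorname{cost}(\pi)/\eta$;

*(b) the replay has error $\delta'$ with $|\delta'-\delta|=O(\sqrt{\delta\Lambda}+\Lambda)$;*

*(c)* $\Pr\big(\lambda(x)\ne\lambda(x_S,x'_L)\big)=O(\delta+\Lambda)$.

*Proof.* Part (a) follows from $\eta\,c(S)\le\sum_ic_iq_i$.

For the rest, expand $\langle h,u\rangle$ by (2). For each $i\in R$ let $j(i)$ attain the minimum defining $w_i^*$. This index depends on the sets and on $z$, but not on $x_R$. Split
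$$a_if=a_i\varphi^{j(i)}+a_i(f-\varphi^{j(i)}).$$

For the second part, bound $|a_i(f-\varphi^{j(i)})|^2$ by the sum over all $j$. By (2), $\mathbb I[\sum_i|b_i|^2]\le1$. Cauchy–Schwarz and Lemma 2(a) then bound its contribution by $\sqrt7\,r\eta$.

For the first part, apply Lemma 3 with $V^{j(i)}\le\sum_jV^j$. Cauchy–Schwarz and Lemma 1 give
$$\sum_{i\in R}\sqrt{w_i^*E_i|b_i|^2}\le\Big(\sum_{i\in R}q_i(z)w_i^*\Big)^{1/2}.$$
A last application of Cauchy–Schwarz, under $\mathbb I$, yields
$$|\langle h,u\rangle|\le8W+2\sqrt{r\,\mathbb I[V]\,W}+\sqrt7\,r\eta .$$
By Lemmas 2(b) and 4, and since $\eta\le\sqrt\Lambda$,
$$|\langle h,u\rangle|=O\big(\|u\|\sqrt\Lambda+\Lambda\big).\tag{3}$$

Jensen's inequality gives $\|f-h\|^2\le2\delta$. Hence $\|u\|^2=\langle f,u\rangle\le|\langle h,u\rangle|+\sqrt{2\delta}\,\|u\|$. With (3), this gives $\|u\|^2=O(\delta+\Lambda)$, which is (c) by (1). Substituting back into (3) gives (b). □

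**Interpretation.** The batch and the replay depend on the policy and the prior, and the summaries are used only in the analysis. The reveal probabilities can be estimated by running the policy on synthetic labels.

Parts (a) and (b) also cover a noisy judgment of each case. Take $x_i$ to be the pair (true label, judgment), with the verdict reading the first entry and the policy reading the second. The summaries are unchanged, and the replay needs only the judgments on $S$.

**Corollary 1 (Verdicts of dimension $k$).** *Let $\lambda$ have dimension $k$ and complexity $M$, let the prior be a product, and let $0<\varepsilon\le\frac12$. For every policy $\pi$ with error $\delta$, some batch has error at most $\delta+\varepsilon$ and cost*
$$O\Big(\frac{k(\delta+\varepsilon)}{\varepsilon^2}\log^4\frac{kM}\varepsilon\Big)\cdot\operatorname{cost}(\pi).$$
*For the winner, a top set or the ranking of $K$ models, with $\varepsilon$ constant, the factor is $O(K\log^4K)$.*

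*Proof.* Proposition 1 gives $\Lambda=O(\eta k\log^4(kM/\eta))$. Let $1/\eta$ be the displayed factor with a sufficiently large constant. Then $\Lambda$ is at most a small constant times $\varepsilon^2/(\delta+\varepsilon)$. Apply Theorem 1. □

**Relation to revealment.** Suppose a balanced Boolean function is computed without error, and every variable is read with probability at most $\eta$. Then $S=\emptyset$, and part (c) forces $s+1=\Omega\big(1/(\eta\log^3(1/\eta))\big)$. So functions of low revealment, such as those of Benjamini et al. (2005), need long one-way messages, at error $\eta^2$, across some partition of their variables.

### 3.1 WHAT ADAPTIVITY CAN EXPLOIT: DIMENSION, REGIMES AND RARE EVENTS

Under a correlated prior, a policy can also learn which regime generated the labels. The gain is at most proportional to the number of regimes, up to logarithms.

**Theorem 2 (Correlated priors).** *Let the prior be a mixture of $J$ product distributions, and let $0<\eta\le e^{-2}$. Suppose that under each component every set has an $(s,\eta^2)$-summary, and define $\Lambda$ as above. For every policy $\pi$ with error $\delta$, some random batch has expected cost at most $\operatorname{cost}(\pi)/\eta$ and error at most $\delta+O(\sqrt{\delta J\Lambda}+J\Lambda)$. Consequently Corollary 1 holds with $Jk$ in place of $k$.*

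The batch contains each case $i$ independently with probability $\min(1,q_i/\eta)$. Its rare cases act as a pilot sample that selects the regime used in the replay. The proof is in Appendix A. Taking $\varepsilon=\delta$ gives the factor $\widetilde O(Jk/\delta)$, which the next result shows is tight.

**Proposition 2 (Every factor is needed).** *The following instances exist with unit costs.*

*(a) For every $K\ge2$, a comparison of $K$ models under a product prior in which, for both the winner and the ranking, an adaptive policy has error $0$ and cost $2$. Every fixed order with error at most $1/4$ costs at least $(K-1)/8$.*

*(b) For all integers $J,k'\ge1$ and $m\ge2$, a verdict of dimension $2k'+2$ and complexity $3k'$, under a mixture of $J$ product priors, for which an adaptive policy has error $0$ and cost at most $3$. Every fixed order with error at most $1/(10m)$ costs at least $Jk'm/32$.*

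The constructions are in Appendix B.

Dimension also controls the prior-free problem. Following Anonymous (2027), call a case *relevant* if changing its outcome alone can change the verdict, and let $\mathrm{Rel}$ be the set of such cases. Let $\mathrm{OPT}_{\rm ad}$ and $\mathrm{OPT}_{\rm fix}$ be the worst-case costs of the best errorless deterministic policy and fixed order. Revealing $\mathrm{Rel}$ settles every world, and a fixed order must reach its last relevant case on some world. So $\mathrm{OPT}_{\rm fix}=c(\mathrm{Rel})$.

Call a link *convex* if each of its classes is a convex set. Monotone scalar links, winners, top sets and rankings are all convex.

**Theorem 3 (Minimax gap).** *(a) Let $\lambda$ have dimension $k$ and a convex link. If on every world a randomized policy has error at most $\delta<\frac12$ and expected cost at most $C_0$, then $\mathrm{OPT}_{\rm fix}\le8kC_0/(1-2\delta)$.*

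*(b) For the full ranking of $K$ models with additive scores, the supremum of $\mathrm{OPT}_{\rm fix}/\mathrm{OPT}_{\rm ad}$ over cohorts and costs is exactly $K-1$.*

The proof is in Appendix C.

## 4 COMPUTING THE BATCH

Corollary 1 starts from a policy, and the best policy may be hard to find. A comparable batch can be computed without it. We use submodularity of set influence, as Blais et al. (2018) do in junta testing.

**Corollary 2 (An efficient design).** *In the setting of Corollary 1, suppose we are given $C_0$ and $0<\delta\le\frac12$ such that some policy has cost at most $C_0$ and error at most $\delta$. Using $\operatorname{poly}(n,1/\delta)$ arithmetic operations, prior samples and evaluations of $\lambda$, one can produce a random batch with error $O(\delta)$ and expected cost $O\big(\frac k\delta\log^4\frac{kM}\delta\big)C_0$.*

*Proof.* After revealing a set $A$, output $\lambda(x_A,x'_{A^c})$. Expanding $f$ over all $n$ coordinates, the error is
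$$\operatorname{Err}(A)=\sum_{T\not\subseteq A}\|f_T\|^2,$$
which is submodular in $A$. By Theorem 1(a,c) and Proposition 1, some set has error at most $\alpha=O(\delta)$ and cost at most $D=O\big(\frac k\delta\log^4\frac{kM}\delta\big)C_0$. We may assume $\alpha\le1$. Restrict attention to cases of cost at most $D$. Then $\Psi(A)=\operatorname{Err}(A)+\alpha c(A)/D$ is submodular with minimum at most $2\alpha$.

Its Lovász extension $y\mapsto\int_0^1\Psi(\{i:y_i\ge\tau\})\,d\tau$ is convex on the unit cube. The increments of $\Psi$ along the decreasing order of $y$ form a subgradient (Lovász, 1983). One pair $(x,x')$ and $O(n)$ evaluations of $\lambda$ give an unbiased estimate of it, of norm at most $2\sqrt n$.

After $t$ steps, averaged projected stochastic subgradient descent has expected excess $O(n/\sqrt t)$ (Nemirovski et al., 2009). Take $t=O(n^2/\alpha^2)$ and round at a uniform threshold $\tau$. Then $\mathbb E\Psi(A)\le3\alpha$, so the error is at most $3\alpha$ and the expected cost is at most $3D$. □

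## 5 RELATED WORK

**Closest formal results.** Table 1 compares the settings. Ghuge et al. (2025) give fixed orders for exact stochastic evaluation of a scalar score, and of functions of $d$ halfspaces when a witness must be produced. Hellerstein et al. (2022) prove nearly linear gaps for DNF formulas. Ghuge et al. (2026) show that correlation can make the gap polynomial in $n$ even for counting rules.

Blanc et al. (2021) use our benchmark, in which an $O(\delta)$-error strategy competes with the best $\delta$-error strategy. Their strategy is itself adaptive. Its ratio is $\mathrm{Inf}(f)/\delta^2$ under the uniform prior, which grows like $\sqrt n$ for majority. We know of no earlier bound on the adaptivity gap in terms of communication complexity.

| Setting | Verdict | Criterion | Fixed versus adaptive |
|---|---|---|---|
| Anonymous (2027) | monotone, dimension 1 | exact, worst case | $1$ |
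| Ghuge et al. (2025) | scalar score; $d$ halfspaces with witness | exact, product prior | $O(1)$; $O(d^2\log d)$ |
| Hellerstein et al. (2022) | DNF formulas | exact, uniform prior, unit costs | $\Omega(n/\log n)$ |
| This paper | semialgebraic, dimension $k$ | error $2\delta$ versus $\delta$, $J$ regimes | $\widetilde\Theta(Jk/\delta)$ |
| This paper | ranking of $K$ models | exact, worst case | $K-1$ |

Table 1: Largest known or possible cost ratios in neighboring settings.

**Juntas.** A batch is a junta approximation of the verdict. For general Boolean functions, Friedgut (1998) gives juntas of size exponential in the average depth of a decision tree. Kane (2013) shows that monotonicity does not yield small juntas. Theorem 1 gives size linear in the depth, with a coefficient nearly linear in the summary size.

**Simulating a policy.** Running an adaptive policy on synthetic outcomes is a standard device for stochastic submodular maximization (Gupta et al., 2017). Those analyses use diminishing returns of the objective, which the probability of a correct verdict need not have.

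**Evaluating many models.** Kuboyama (2026) and Sui & Tang (2026) study exact certificates for model selection. Kuang & Xia (2026) and Cordero Encinar et al. (2026) design sequential evaluation procedures. Maiti et al. (2026) study adaptive versus fixed designs for linear bandits. Our results concern all policies on a finite cohort with arbitrary label distributions.

## 6 DISCUSSION AND CONCLUSION

The largest possible saving from adaptive labeling is set by three quantities: the dimension of the verdict, the number of regimes in the prior, and the tolerated error. A larger cohort does not raise this ceiling. With these three fixed, along with the complexity of the rule, an active loop saves at most a constant factor. For a large leaderboard it can save a factor of the order of the number of models.

Several limits remain. Theorems 1 and 2 measure error on average under a known prior. We have not optimized constants, and we do not know whether the logarithms are needed. When $\varepsilon\ll\delta$, we have not shown that the factor $\delta/\varepsilon^2$ in Corollary 1 is necessary. Adaptive repetition of noisy judgments on the same case is outside our cost model.

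**AI use statement.** This paper was produced by a language model. Its proofs have not been independently refereed or machine-checked.

**Reproducibility statement.** The paper reports no experiments. Proofs omitted from the main text are in Appendices A–C.

## A CORRELATED PRIORS: PROOF OF THEOREM 2

Write $\mathsf d(P,P')=1-\sum\sqrt{PP'}$ for the squared Hellinger distance. The following chain rule is known in more general forms (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma A.1 (Adaptive Hellinger bound).** *Let $\nu,\nu'$ be the output laws of a policy under product distributions $P,P'$. Then $\mathsf d(\nu,\nu')\le10D$, where $D=\sum_iP(i\in Q)\,\mathsf d(P_i,P'_i)$.*

*Proof.* Work under $P$. Let $Z_t$ be the product of $\sqrt{P'_i(x_i)/P_i(x_i)}$ over the first $t$ reveals. Data processing gives $\mathsf d(\nu,\nu')\le1-\mathbb EZ_{\rm end}$. Revealing $i$ multiplies the conditional mean of $Z$ by $1-\mathsf d(P_i,P'_i)$, and $Z^2$ is a supermartingale.

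Let $\tau$ be the first time that $Z>2$, or the end of the run if there is none. Then $1-\mathbb EZ_\tau\le2D$, and $\mathbb E(Z_\tau-1)^2\le2-2\mathbb EZ_\tau\le4D$. Since $y\le2(y-1)^2$ for $y\ge2$, we have $Z_{\rm end}\ge Z_\tau-2(Z_\tau-1)^2$. Take expectations. □

Let the components be $\mu^t$, with weights $\omega_t>0$, and let $\theta$ be the realized component. We may assume $J\le1/\eta$, since otherwise the error bound is trivial. Define $S$ and $L$ from the reveal probabilities under the mixture.

**Step 1: replay in the true regime.** Add $\theta$ as a coordinate. Give case $i$ independent outcomes $x_i^t\sim\mu_i^t$ for all $t$, of which the real one is $x_i^\theta$. This is a product space. Regard $\pi$ as first revealing $\theta$, so that $\theta\notin L$. Concatenating the $J$ summaries gives a $(Js,\eta^2)$-summary of each $B\subseteq L$. By Theorem 1, replaying $\pi$ with the real $x_S$ and fresh outcomes from $\mu^\theta$ on $L$ has error
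$$\delta_1\le\delta+O(\sqrt{\delta J\Lambda}+J\Lambda).$$

**Step 2: estimate the regime.** Reveal $S$, and reveal each $i\in L$ independently with probability $q_i/\eta$. The expected cost is at most $\operatorname{cost}(\pi)/\eta$. Draw $\hat\theta$ from the posterior of $\theta$. Replay $\pi$ with the real $x_S$ and fresh outcomes from $\mu^{\hat\theta}$ on all of $L$.

Put $\Delta(t,t')=\sum_{i\in L}q_i\,\mathsf d(\mu_i^t,\mu_i^{t'})$, and let $O_t$ be the law of the observed batch under $\mu^t$. Summing over observations,
$$\Pr(\theta=t,\hat\theta=t')=\sum\frac{\omega_tO_t\,\omega_{t'}O_{t'}}{\sum_v\omega_vO_v}\le\sqrt{\omega_t\omega_{t'}}\sum\sqrt{O_tO_{t'}}\le\sqrt{\omega_t\omega_{t'}}\,e^{-\Delta(t,t')/\eta}.$$
The last step holds because case $i\in L$ contributes the factor $1-(q_i/\eta)\,\mathsf d(\mu_i^t,\mu_i^{t'})$. Since $(\sum_t\sqrt{\omega_t})^2\le J$, we get $\Delta(\theta,\hat\theta)\le\eta\log(J/\eta)$ except with probability $\eta$.

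**Step 3: compare the two replays.** Cases with $q_i=0$ are almost surely not reached in the true regime, and we omit them from the sums below. Let $G_i$ be the $J\times J$ Gram matrix of the vectors $\sqrt{\mu_i^t}$, and let $G=\sum_{i\in L}q_iG_i$. Define the leverage scores $\ell_i=\operatorname{tr}(G^+G_i)$. Then $G_i\preceq\ell_iG$ and $\sum_iq_i\ell_i\le J$. Evaluating both quadratic forms at $e_t-e_{t'}$ gives
$$\mathsf d(\mu_i^t,\mu_i^{t'})\le\ell_i\,\Delta(t,t').$$

Apply Lemma A.1 conditionally on $(x,\theta,\hat\theta)$. The true-regime replay reaches case $i$ with conditional probability $\Pr(i\in Q\mid\theta,x_S)$, whose mean is $q_i$. So the expected distance $\mathsf d$ between the two output laws is at most
$$\eta+10\eta\log(J/\eta)\sum_iq_i\ell_i=O(J\Lambda).$$
For any event $A$, $(\sqrt{P(A)}-\sqrt{P'(A)})^2\le2\mathsf d(P,P')$. The batch therefore has error at most $\big(\sqrt{\delta_1}+O(\sqrt{J\Lambda})\big)^2$, which is the stated bound. Choosing $\eta$ as in Corollary 1, with $Jk$ in place of $k$, gives the last claim. □

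## B LOWER BOUNDS: PROOF OF PROPOSITION 2

Both constructions are additive versions of the address function. A selector case points to a uniformly random one of $N$ data cases. In any fixed order, the position of that case among the data cases is uniform on $[N]$. An order that reveals it with probability at least $\alpha$ therefore costs at least $\alpha^2N/2$.

(a) Number the models $0,\dots,K-1$. The selector $a$ is uniform on $[K-1]$. It gives score $2K+\frac12$ to model $0$, score $2K$ to model $a$, and score $2j$ to every other model $j$. Data case $j\in[K-1]$ adds a fair bit $x_j$ to model $j$.

The winner and the ranking are determined by $(a,x_a)$, and both change with $x_a$. Two adaptive reveals suffice. A policy that does not reveal $x_a$ errs with conditional probability at least $\frac12$. So error at most $\frac14$ forces $\alpha\ge\frac12$.

(b) The data cases are bits $x_{v,j,t}$, indexed by $[J]\times[k']\times[m]$. The $J$ regimes are equally likely. In regime $\theta$, bits with $v=\theta$ are independently $1$ with probability $1/m$, and all other bits are $0$. The selector is $(\theta,j^*,t^*)$, with $(j^*,t^*)$ uniform.

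The aggregate consists of $j^*$, $t^*$ and, for each $j$, the sums $A_j=\sum_{v,t}x_{v,j,t}$ and $A'_j=\sum_{v,t}t\,x_{v,j,t}$. The verdict is $1$ exactly when $A_{j^*}=1$ and $A'_{j^*}=t^*$. It is determined by the signs of the $3k'$ affine functions $j^*-j$, $A_j-1$ and $A'_j-t^*$.

An adaptive policy reveals the selector and then the selected bit. If that bit is $0$, the verdict is $0$. Otherwise the policy reveals the other $m-1$ bits $x_{\theta,j^*,t}$. Its expected cost is at most $3$.

Let $\mathcal E$ be the event that those $m-1$ bits vanish, so $\Pr(\mathcal E)\ge1/e$. On $\mathcal E$ the verdict equals the selected bit. Any policy therefore errs with probability at least $\frac1m\Pr(\mathcal E,\text{ selected bit unrevealed})$. Error at most $1/(10m)$ forces $\alpha\ge1/e-1/10>1/4$. □

## C THE MINIMAX GAP: PROOF OF THEOREM 3

**Lemma C.1 (At most $k$ separately decisive cases).** *Let $I$ be a set of cases. Suppose that for each $i\in I$ there are a convex link $g_i$ on $\mathbb R^k$ and two worlds, differing only at $i$, whose aggregates lie in different classes of $g_i$. Suppose also that neither class changes when the outcomes on $I\setminus\{i\}$ are altered arbitrarily. Then $|I|\le k$.*

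*Proof.* Let $o_i^0,o_i^1$ be the outcomes of $i$ in its two worlds, and put $v_i=d_i(o_i^1)-d_i(o_i^0)$. Suppose the $v_i$ are linearly dependent. Dividing by a coefficient of largest magnitude gives $v_i=\sum_{j\ne i}t_jv_j$ for some $i$, with all $|t_j|\le1$.

Let $y$ be the aggregate of the first world of $i$ after every $j\in I\setminus\{i\}$ is set to $o_j^0$. By convexity, $y+\sum_j(t_j)_+v_j$ lies in the first class and $y+v_i+\sum_j(-t_j)_+v_j$ lies in the second. These are the same point, a contradiction. □

(a) Let $p_j(x)$ be the probability that the policy reveals $j$ on world $x$. Suppose $x'$ differs from $x$ only on a set $A$ with $\sum_{j\in A}p_j(x)<1-2\delta$. Then the policy outputs $\lambda(x)$ on $x'$ with probability greater than $\delta$, so $\lambda(x')=\lambda(x)$.

For each $i\in\mathrm{Rel}$, fix worlds $x^{i,0},x^{i,1}$ that witness its relevance. By the previous paragraph, $p_i(x^{i,0})\ge1-2\delta$.

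Suppose $c(\mathrm{Rel})>8kC_0/(1-2\delta)$. Draw $i_1,\dots,i_{2k+1}$ independently from $\mathrm{Rel}$, with probabilities proportional to cost. Call position $a$ *good* if
$$\sum_{b\ne a}\big(p_{i_b}(x^{i_a,0})+p_{i_b}(x^{i_a,1})\big)<1-2\delta .$$
The left side has mean at most $4kC_0/c(\mathrm{Rel})$, so each position is good with probability at least $\frac12$. Some draw therefore has at least $k+1$ good positions. Their cases are distinct, since a repeated case would contribute at least $1-2\delta$ to the sum. By the first paragraph they satisfy the hypothesis of Lemma C.1, a contradiction.

(b) Theorem 1 of Anonymous (2027) states that, for a monotone function of a scalar additive sum on a Cartesian support, every deterministic certifying policy reveals all relevant cases on some world. Let $\mathrm{Rel}_{ab}$ be the relevant set for the order of models $a$ and $b$. The ranking determines this order, so $c(\mathrm{Rel}_{ab})\le\mathrm{OPT}_{\rm ad}$.

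The sets $\mathrm{Rel}_{ab}$ have union $\mathrm{Rel}$. Take a minimal subfamily with that union, and choose from each member a case that lies in no other member. Each chosen case is relevant to its own pair, while the other chosen cases are irrelevant to that pair. Lemma C.1 in dimension $K-1$ shows that the subfamily has at most $K-1$ members. Hence $\mathrm{OPT}_{\rm fix}\le(K-1)\,\mathrm{OPT}_{\rm ad}$.

For the converse, use the instance of Appendix B(a) with selector cost $c_0$. All $K-1$ data cases are relevant, while $\mathrm{OPT}_{\rm ad}\le1+c_0$. Let $c_0\to0$. □
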